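\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cV}{\mathcal{V}}
\newcommand*{\cW}{\mathcal{W}}
\newcommand*{\id}{\mathds{1}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{How good is the marginal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Petz and sandwiched R\'enyi divergences of order $\alpha\in(0,1)$ between finite-dimensional states $\rho_{AB}$ and $\tau_A\otimes\sigma_B$, the choice $\sigma_B=\rho_B$ is known to be optimal up to a factor $1/\alpha$. We show that in the Petz case this factor can be lowered for every full-rank $\tau_A$. For $\dim A\geq2$ and $M=\tr\tau_A^{-1}$, the best factor valid for all $B$ and $\rho_{AB}$ is $1/\alpha-\Theta_\alpha(M^{\alpha-1})$. It equals $\max\{3/2,\,2\sqrt M/(1+\sqrt M)\}$ at $\alpha=1/2$, and $2-\alpha$ for $\alpha\geq1-1/(2M)$. We also show that, when $\tau_A$ is unrestricted, the best factor for replacing $k$ states by marginals in the $\alpha$-$z$ divergence is $1+k(1-\alpha)/\min\{\alpha,z\}$, for all $\alpha\in(0,1)$ and $z>0$.
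\end{abstract}

\section{Introduction}
Many R\'enyi information measures are defined by minimizing a divergence between $\rho_{AB}$ and $\tau_A\otimes\sigma_B$ over $\sigma_B$, and it is often convenient to use the marginal $\rho_B$ instead of the minimizer. Schmitt, Jiang, Li and Renes~\cite{SJLR} proved that, in finite dimensions and for $\alpha\in(0,1)$,
\begin{equation}\label{eq:known}
D_\alpha(\rho_{AB}\|\tau_A\otimes\rho_B)\leq\frac1\alpha\min_{\sigma_B}D_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B)
\end{equation}
holds for the Petz divergence, and likewise for the sandwiched divergence. Their example for tightness lets the dimension $d_A$ tend to infinity. Often, however, $\tau_A$ is fixed, as in the conditional entropy of a qubit, and only $B$ is arbitrary.

Our first main result is that the Petz bound~\eqref{eq:known} is not tight for any full-rank $\tau_A$. Let $C_\alpha(\tau_A)$ be the smallest number that can replace $1/\alpha$ in Eq.~\eqref{eq:known} for all finite-dimensional $B$ and all $\rho_{AB}$. For $d_A\geq2$, $M=\tr\tau_A^{-1}$ and every $\alpha\in(0,1)$, we prove
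\begin{equation}\label{eq:main1}
\frac1\alpha\Big(1-M^{\alpha-1}\Big)\leq C_\alpha(\tau_A)\leq\frac1\alpha\Big(1-\min\{\alpha,1-\alpha\}^2M^{\alpha-1}\Big).
\end{equation}
In two regimes we find the constant exactly:
\begin{equation}\label{eq:main2}
C_{1/2}(\tau_A)=\max\Big\{\frac32,\frac{2\sqrt M}{1+\sqrt M}\Big\},\qquad
C_\alpha(\tau_A)=2-\alpha\quad\text{for }1-\frac1{2M}\leq\alpha<1.
\end{equation}
For a maximally mixed qubit or qutrit, the factor at $\alpha=1/2$ is thus $3/2$ rather than $2$. The exact value at the remaining orders is left open.

The idea is as follows. To approach $1/\alpha$, the difference between $\rho_B$ and the unnormalized optimizer must concentrate on a subspace where the optimizer is much smaller than $\rho_B$. For finite $M$, such a subspace has to be coherently coupled to its complement, and the coupling forces a comparable part of the difference into the complement. We quantify this by applying filters on $B$.

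Our second main result covers all $\alpha$-$z$ divergences with $\alpha\in(0,1)$ and $z>0$, any state $\tau_A$, and any number of marginals:
\begin{equation}\label{eq:main3}
D_{\alpha,z}\Big(\rho\,\Big\|\,\tau_A\otimes\bigotimes_{i=1}^k\rho_{B_i}\Big)
\leq\Big(1+\frac{k(1-\alpha)}{\min\{\alpha,z\}}\Big)\min_{\sigma_{B_1},\dots,\sigma_{B_k}}
D_{\alpha,z}\Big(\rho\,\Big\|\,\tau_A\otimes\bigotimes_{i=1}^k\sigma_{B_i}\Big).
\end{equation}
No smaller factor works for all $\rho$ and $\tau_A$. The theorems of~\cite{SJLR} are the cases $k=1$, $z\in\{1,\alpha\}$. Iterating them gives $\alpha^{-k}$, whereas the true factor is linear in $k$. For $z\leq\alpha$ the factor is optimal for each fixed $\tau_A$ with $d_A\geq2$, so the gain in Eq.~\eqref{eq:main1} has no sandwiched analogue.

The proof of Eq.~\eqref{eq:main3} exchanges each marginal for a shift of the parameters. With $\id_A$ in place of $\tau_A$, this shift is due to Tomamichel, Berta and Hayashi~\cite[Corollary~4]{TBH} for $z\in\{1,\alpha\}$. For other $z$ in the data-processing region, it follows from the chain rule of Rubboli, Goodarzi and Tomamichel~\cite[Theorem~9.1]{RGT}, whose work also uses complex interpolation. We need the shift for all $z$ and, in order to iterate it, for all $\tau_A$. Closest in spirit to Eq.~\eqref{eq:main1} is Renes' dimension-dependent sharpening of the Barnum--Knill bound~\cite{Renes}, which compares the sandwiched orders $2$ and $\infty$.

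\section{Preliminaries}
All systems are finite-dimensional, logarithms are natural, and identity factors are suppressed. Real and complex powers of $X\geq0$ vanish on its kernel. We write $X_+$ for the positive part of a Hermitian $X$, and $\|X\|_r=(\tr|X|^r)^{1/r}$ for $r>0$. For $\alpha\in(0,1)$ and $z>0$, the $\alpha$-$z$ divergence~\cite{AD} is
\begin{equation}
D_{\alpha,z}(\rho\|\sigma)=\frac1{\alpha-1}\log\big\|\rho^{\frac\alpha{2z}}\sigma^{\frac{1-\alpha}{2z}}\big\|_{2z}^{2z}.
\end{equation}
The Petz divergence is $D_\alpha=D_{\alpha,1}$, and the sandwiched divergence is $D_{\alpha,\alpha}$. By the Araki--Lieb--Thirring inequality~\cite{Araki}, $D_{\alpha,z}$ is nondecreasing in $z$.

We freely use H\"older's inequality for $\|\cdot\|_r$, the operator monotonicity and concavity of $x^s$ for $s\in(0,1]$, and the fact that $X\mapsto\tr h(X)$ inherits monotonicity and convexity from $h$. For $X,Y\geq0$ and a contraction $S$, we also have
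\begin{align}
S^\dagger X^sS&\leq(S^\dagger XS)^s&&(0<s\leq1),\label{eq:jensen}\\
\tr(X+Y)^p&\geq\tr X^p+\tr Y^p&&(p\geq1),\label{eq:mccarthy}\\
\tr(X+Y)^p+\tr|X-Y|^p&\geq2\tr X^p+2\tr Y^p&&(p\geq2).\label{eq:clarkson}
\end{align}
The first is Jensen's operator inequality~\cite{HP}, and the others are due to McCarthy~\cite{McCarthy}. Here and below, powers are taken before traces.

For $X>0$, let $\Lambda^s_X$ be the Fr\'echet derivative at $X$ of $x^s/s$ if $s\in(0,1]$, and of $\log x$ if $s=0$. Then $\Lambda_X^1$ is the identity map, and for $s\in[0,1)$
\begin{equation}
\Lambda_X^s(Y)=c_s\int_0^\infty u^s(X+u)^{-1}Y(X+u)^{-1}\,du,\qquad c_s=\frac{\sin\pi s}{\pi s},\quad c_0=1.
\end{equation}
Hence $\Lambda^s_X$ is a positive, self-adjoint map with $\Lambda_X^s(X^r)=X^{r+s-1}$. For Hermitian $Y$, the quantity $\tr[Y\Lambda^s_X(Y)]$ is nonincreasing in $X$ and homogeneous of degree $s-1$ in $X$.

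Finally, we need the three-lines theorem with exponents that may be smaller than one. Appendix~\ref{app} recalls its proof.

\begin{lemma}\label{lem:lines}
Let $G$ be an entire matrix-valued function that is bounded on $0\leq\operatorname{Re}\zeta\leq1$. Let $r_0,r_1>0$, $t\in(0,1)$ and $1/r=(1-t)/r_0+t/r_1$. Then
\begin{equation}
\|G(t)\|_r\leq\sup_{y\in\mathbb R}\|G(iy)\|_{r_0}^{1-t}\;\sup_{y\in\mathbb R}\|G(1+iy)\|_{r_1}^{t}.
\end{equation}
\end{lemma}

\section{Petz--R\'enyi bound}
In this section $\tau=\tau_A$ has full rank and $d_A\geq2$, so that $M=\tr\tau^{-1}\geq4$. Write $\tau=\sum_i\tau_i|i\rangle\langle i|$, $\rho=\rho_{AB}$, $p=1/\alpha$ and $q=p-1$. Define $W_s=\tr_A[\tau^{1-s}\rho^s]$ and
\begin{equation}
W=W_\alpha,\quad\omega=W^p,\quad R=\rho_B^\alpha,\quad\Delta=R-W,\quad Q=\tr[WR^q],\quad N=\tr\omega.
\end{equation}
As in~\cite{SJLR}, we start from $\tr[\rho^\alpha(\tau\otimes\sigma_B)^{1-\alpha}]=\tr[W\sigma_B^{1-\alpha}]$. By H\"older's inequality this is maximized by $\sigma_B=\omega/N$, so
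\begin{equation}\label{eq:QN}
D_\alpha(\rho\|\tau\otimes\rho_B)=\frac{\log Q}{\alpha-1},\qquad
\min_{\sigma_B}D_\alpha(\rho\|\tau\otimes\sigma_B)=\frac{\alpha\log N}{\alpha-1}.
\end{equation}
Since $\eta+(1-\eta)N\geq N^{1-\eta}$ for $\eta\in[0,1]$, it follows that
\begin{equation}\label{eq:reduce}
Q-N\geq\eta(1-N)\ \text{ for all }\rho\qquad\Longrightarrow\qquad C_\alpha(\tau)\leq\frac{1-\eta}\alpha.
\end{equation}
Restricting $B$ to the support of $\rho_B$ changes neither $Q$ nor $N$. We therefore assume $\rho_B>0$, which also gives $W>0$.

\subsection{Petz--R\'enyi bound with Order \texorpdfstring{$\alpha\in(0,1)$}{alpha in (0,1)}}
For $X,f\geq0$ put
\begin{equation}
\Phi_X(f)=\tr(X^{1/2}fX^{1/2})^p=\tr(f^{1/2}Xf^{1/2})^p.
\end{equation}
Two lemmas on this functional underlie the whole section. The first contains the inequality $\Delta\geq0$ of~\cite[Lemma~3.2]{SJLR} as the case $s=\alpha$, $t=1$.

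\begin{lemma}\label{lem:compare}
For $0<s\leq t\leq1$ we have $W_s\leq W_t^{s/t}$. For every $f\geq0$ on $B$,
\begin{equation}\label{eq:compare}
\Phi_W(f)\leq\Phi_{\rho^\alpha}(f)\leq M^q\,\Phi_W(f).
\end{equation}
\end{lemma}

\begin{proof}
Let $A'$ be a copy of $A$. The isometry $S=\sum_i\sqrt{\tau_i}\,|ii\rangle_{AA'}\otimes\id_B$ satisfies $W_s=S^\dagger(\rho\otimes\tau_{A'}^{-1})^sS$. The first claim thus follows from Eq.~\eqref{eq:jensen}, and it holds for any positive semidefinite operator in place of $\rho$.

Now let $\xi=(f^{1/2}\rho^\alpha f^{1/2})^p$ and $W'=f^{1/2}Wf^{1/2}=\tr_A[\tau^{1-\alpha}\xi^\alpha]$. The first claim gives $W'\leq\xi_B^\alpha$. Hence $\tr W'^p\leq\tr\xi$, which is the lower bound.

For the upper bound we use $\xi\leq M\,\tau\otimes\xi_B$. By linearity it suffices to check this for $\xi=|v\rangle\langle v|$. In that case $|v\rangle$ lies in the support of $\tau\otimes\xi_B$, and the Schmidt decomposition gives $\langle v|\tau^{-1}\otimes\xi_B^{-1}|v\rangle=\tr[\tau^{-1}\xi_A^0]\leq M$, as required. Operator monotonicity and H\"older's inequality now yield
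\begin{equation}
\tr\xi=\tr[\xi^\alpha\xi^{1-\alpha}]\leq M^{1-\alpha}\tr[W'\xi_B^{1-\alpha}]\leq M^{1-\alpha}(\tr W'^p)^\alpha(\tr\xi)^{1-\alpha}.
\end{equation}
Rearranging gives $\tr\xi\leq M^q\tr W'^p$.
\end{proof}

\begin{lemma}\label{lem:filter}
Let $X\geq0$, $0\leq f\leq\id$ and $\beta=\min\{q,1/q\}$. Then
\begin{equation}\label{eq:filter}
\Phi_X(\id-f)\leq\tr X^p-(1+\beta)\tr[fX^p]+\beta\,\Phi_X(f).
\end{equation}
If $p\leq2$, then $\Phi_X(f)$ may be replaced by $\tr(fX^{p/2})^2$ on the right-hand side.
\end{lemma}

\begin{proof}
By continuity, assume $X>0$ and $f<\id$.

Let $p\leq2$, so that $\beta=q$. Put $Y=X^{1/2}fX^{1/2}$ and $h(t)=\tr(X-tY)^p$. Because $X-tY\geq(1-t)X$,
\begin{equation}
h''(t)=pq\tr[Y\Lambda^q_{X-tY}(Y)]\leq pq(1-t)^{q-1}\tr[Y\Lambda_X^q(Y)].
\end{equation}
Taylor's formula $h(1)=h(0)+h'(0)+\int_0^1(1-t)h''(t)\,dt$ then gives
\begin{equation}
\Phi_X(\id-f)\leq\tr X^p-p\tr[fX^p]+q\tr[Y\Lambda^q_X(Y)].
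\end{equation}
In an eigenbasis of $X$, the map $\Lambda_X^q$ multiplies the $(i,j)$ entry by $(x_i^q-x_j^q)/(q(x_i-x_j))$. This is at most $(x_ix_j)^{(q-1)/2}$, since $\sinh(qu)\leq q\sinh u$ for $u\geq0$. Therefore
\begin{equation}
\tr[Y\Lambda_X^q(Y)]\leq\sum_{i,j}|f_{ij}|^2(x_ix_j)^{p/2}=\tr(fX^{p/2})^2\leq\Phi_X(f).
\end{equation}
The last step uses $f^{1/2}X^{p/2}f^{1/2}\leq(f^{1/2}Xf^{1/2})^{p/2}$, which is Eq.~\eqref{eq:jensen}.

Let $p>2$, so that $\beta=1/q$. With $S=(\id-f)^{1/2}$, Eq.~\eqref{eq:jensen} gives $SXS\leq(SX^{p/2}S)^{2/p}$, and thus
\begin{equation}\label{eq:p2}
\Phi_X(\id-f)\leq\tr(SX^{p/2}S)^2=\tr X^p-2\tr[fX^p]+\tr(fX^{p/2})^2.
\end{equation}
Apply Lemma~\ref{lem:lines} to $G(\zeta)=f^{1/2}X^{(p-q\zeta)/2}$ with $r_0=2$, $r_1=2p$ and $t=p/(2q)$, for which $r=4$. This shows
\begin{equation}
\tr(fX^{p/2})^2\leq(\tr[fX^p])^{1-\beta}\,\Phi_X(f)^{\beta}\leq(1-\beta)\tr[fX^p]+\beta\,\Phi_X(f).
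\end{equation}
Inserting this into Eq.~\eqref{eq:p2} finishes the proof.
\end{proof}

The link between these lemmas and $N$ is the estimate
\begin{equation}\label{eq:tangent}
N-p\tr[f\omega]\leq\Phi_W(\id-f)\leq\Phi_{\rho^\alpha}(\id-f)\qquad(0\leq f\leq\id_B),
\end{equation}
where the first inequality bounds the convex function $\Phi_W$ by its tangent at $\id$.

\begin{theorem}\label{thm:all}
Let $\alpha\in(0,1)$, and let $\tau_A$ be a full-rank state with $d_A\geq2$ and $M=\tr\tau_A^{-1}$. For every state $\rho_{AB}$,
\begin{equation}
D_\alpha(\rho_{AB}\|\tau_A\otimes\rho_B)\leq\frac{1-\min\{\alpha,1-\alpha\}^2M^{\alpha-1}}{\alpha}\,\min_{\sigma_B}D_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B).
\end{equation}
\end{theorem}

\begin{proof}
Put $\mu=\min\{\alpha,1-\alpha\}$, $K=M^{1-\alpha}$, $L=K^p=M^q$ and $E=\tr(\rho_B-L\omega)_+$. We will show that
\begin{equation}\label{eq:two}
E\leq(1-\mu)(1-N)\qquad\text{and}\qquad1-N\leq E+\frac K\mu(Q-N).
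\end{equation}
Together these give $Q-N\geq\mu^2K^{-1}(1-N)$, and the theorem follows from Eq.~\eqref{eq:reduce}.

For the first inequality, let $T$ project onto the support of $(\rho_B-L\omega)_+$. By Eqs.~\eqref{eq:compare} and~\eqref{eq:jensen}, $\Phi_{\rho^\alpha}(T)\leq L\tr(TWT)^p\leq L\tr[T\omega]$. Equations~\eqref{eq:tangent} and~\eqref{eq:filter} with $X=\rho^\alpha$ and $f=T$ now give
\begin{equation}
1-N\geq(1+\beta)\tr[T\rho_B]-(p+\beta L)\tr[T\omega]\geq(1+\beta)E,
\end{equation}
where we used $L\geq e^q\geq p$. This is the claim, because $1+\beta=1/(1-\mu)$.

For the second inequality we borrow a step from Ozawa's proof of the quantum Chernoff bound, as presented in~\cite{JOPS}. The operator $\Omega=L\omega+(\rho_B-L\omega)_+$ dominates both $\rho_B$ and $L\omega$. Hence $\Gamma=\Omega^\alpha-KW$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma\geq0,\qquad\Gamma\geq R-KW,\qquad\tr[\Omega^{1-\alpha}\Gamma]\leq\tr\Omega-L\tr\omega=E.
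\end{equation}

Suppose first that $\alpha\geq1/2$, and put $F=\Lambda_R^q(\Delta)$. From $0\leq\Delta\leq R$ we get $0\leq F\leq R^q\leq\Omega^{1-\alpha}$, so Eq.~\eqref{eq:Gamma} gives $\tr[F(R-KW)]\leq E$. Self-adjointness of $\Lambda_R^q$ gives $\tr[FR]=\tr[\Delta R^q]=1-Q$. Operator concavity gives $qF\leq R^q-W^q$, and so $0\leq q\tr[FW]\leq Q-N$. Consequently,
\begin{equation}
1-N\leq E+\Big(1+\frac Kq\Big)(Q-N)\leq E+\frac K{1-\alpha}(Q-N).
\end{equation}

Suppose now that $\alpha<1/2$, so that $p>2$ and $K\geq2$. The function $\varphi(t)=\tr(R-tW)_+^p$ is convex. By Eqs.~\eqref{eq:Gamma} and~\eqref{eq:mccarthy},
\begin{equation}
\varphi(K)\leq\tr\Gamma^p\leq\tr\Omega-L\tr\omega=E.
\end{equation}
Put $J=1-N-\varphi(1)$. Apply Eq.~\eqref{eq:clarkson} to $\Delta$ and $W$, and use $\tr(W-\Delta)_+^p\leq N$. This gives $1+\varphi(2)+N\geq2\varphi(1)+2N$, that is, $\varphi(1)-\varphi(2)\leq J$. By convexity,
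\begin{equation}
1-N=J+\varphi(1)\leq J+\varphi(K)+(K-1)\big(\varphi(1)-\varphi(2)\big)\leq E+KJ.
\end{equation}
Finally, Eq.~\eqref{eq:filter} with $X=R$ and $f=R^{-1/2}\Delta R^{-1/2}$ reads $N\leq1-\frac pq(1-Q)+\frac1q\varphi(1)$. This is equivalent to $J\leq(Q-N)/\alpha$, which completes the proof of Eq.~\eqref{eq:two}.
\end{proof}

\begin{remark}[Tightness of the Petz--R\'enyi bound]\label{rem:lower}
The order $M^{\alpha-1}$ of the gain is optimal. Indeed, for all $\alpha\in(0,1)$ and with $c=M^{\alpha-1}$,
\begin{equation}\label{eq:lower}
C_\alpha(\tau)\geq\max\Big\{2-\alpha,\ \frac{1-c}{\alpha(1-c^{1/\alpha})}\Big\}\geq\frac{1-c}\alpha.
\end{equation}
\end{remark}

\begin{proof}
The bound $2-\alpha$ is the case $k=z=1$ of the first example in the proof of Remark~\ref{rem:az} below. For the other bound, let $|\psi\rangle=\sum_{i=1}^{d_A}(M\tau_i)^{-1/2}|ii\rangle$, and let $B$ have one more basis vector $|0\rangle$. For $\rho=(1-\varepsilon)\,\tau\otimes|0\rangle\langle0|+\varepsilon|\psi\rangle\langle\psi|$ one finds $W=(1-\varepsilon)^\alpha|0\rangle\langle0|+c\,(\varepsilon\psi_B)^\alpha$. Thus $Q=1-\varepsilon(1-c)$ and $N=1-\varepsilon(1-c^{1/\alpha})$. Insert these into Eq.~\eqref{eq:QN} and let $\varepsilon\to0$.
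\end{proof}

The next two subsections show that the first inequality in Eq.~\eqref{eq:lower} is an equality at $\alpha=1/2$ and near $\alpha=1$. We do not know whether it is an equality for all $\alpha$.

\subsection{Petz--R\'enyi bound with Order \texorpdfstring{$\alpha=\frac12$}{alpha = 1/2}}
Let $\alpha=1/2$ and $m=M-1$. The operator $Z=\rho^{1/2}-\tau^{1/2}\otimes W$ satisfies $\tr_A[\tau^{1/2}Z]=0$, and $V=\tr_AZ^2$ equals $R^2-W^2$. On the real vector space of Hermitian operators on $B$, consider the forms
\begin{equation}
\cW(f)=\tr(fW)^2,\qquad\cV(f)=\tr[f^2V],\qquad b(f,g)=\tr[fZgZ].
\end{equation}
Since $\cW$ is positive definite, there is a $\cW$-orthonormal basis in which $\cV$ is diagonal, with entries $x_j\geq0$. Let $a_j$ be the coordinates of $\id$ in this basis. Then $\sum_ja_j^2=N$ and $\sum_ja_j^2x_j=\tr V=1-N$. We compare both $N$ and $Q$ with
\begin{equation}
\Sigma=\sum_ja_j^2\sqrt{1+x_j},
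\end{equation}
which is the Pusz--Woronowicz geometric mean~\cite{PW} of $\cW$ and $\cW+\cV$, evaluated at $\id$.

\begin{lemma}\label{lem:below}
With $\eta=\min\{1/4,\,1/(1+\sqrt M)\}$, we have $\Sigma-N\geq\eta(1-N)$.
\end{lemma}

\begin{proof}
For $f\geq0$, Eq.~\eqref{eq:compare} gives $b(f,f)=\tr(f\rho^{1/2})^2-\cW(f)\leq m\cW(f)$. Also, $b(f,g)\geq0$ for $f,g\geq0$. For Hermitian $f$, let $F_\pm$ be the positive and negative parts of $W^{1/2}fW^{1/2}$, and put $f_\pm=W^{-1/2}F_\pm W^{-1/2}$. Then
\begin{equation}
|b(f,f)|\leq b(f_++f_-,f_++f_-)\leq m\tr(F_++F_-)^2=m\cW(f).
\end{equation}
As $b$ is symmetric, this implies $|b(f,g)|\leq m\sqrt{\cW(f)\cW(g)}$ for all Hermitian $f,g$. Hence, for every $c>0$,
\begin{align}
0\leq\|(\id-f)Z-Zg\|_2^2&=\cV(\id-f)+\cV(\id-g)-\tr V+2b(f,g)\\
&\leq\cV(\id-f)+c\,\cW(f)+\cV(\id-g)+\frac{m^2}c\cW(g)-\tr V.\label{eq:square}
\end{align}
Put $\nu_j=a_j^2x_j$, and for the rest of this proof sum only over $j$ with $x_j>0$. Minimizing coordinatewise gives $\min_f\{\cV(\id-f)+c\,\cW(f)\}=\sum_j\nu_j\,c/(c+x_j)$, and similarly for $g$. Equation~\eqref{eq:square} then rearranges to
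\begin{equation}\label{eq:reflect}
\sum_j\frac{\nu_j}{c+x_j}\geq\sum_j\frac{\nu_j}{c+m^2/x_j}\qquad(c>0).
\end{equation}
Consider the function
\begin{equation}
\gamma(x)=\frac1{1+\sqrt{1+x}}=\frac1\pi\int_1^\infty\frac{\sqrt{c-1}}{c\,(c+x)}\,dc.
\end{equation}
Since $x\gamma(x)=\sqrt{1+x}-1$, integrating Eq.~\eqref{eq:reflect} gives
\begin{equation}\label{eq:sym}
\Sigma-N=\sum_j\nu_j\gamma(x_j)\geq\sum_j\nu_j\frac{\gamma(x_j)+\gamma(m^2/x_j)}2.
\end{equation}

It remains to show $s+t\geq2\eta$ for $s=\gamma(x)$ and $t=\gamma(m^2/x)$, which lie in $(0,1/2)$. Put $P=st$. From $x=(1-2s)/s^2$ and the analogous identity for $t$,
\begin{equation}
m^2P^2=(1-2s)(1-2t)\leq(1-2\sqrt P)^2.
\end{equation}
The inequality gives $MP\leq(1-\sqrt P)^2$, so $P\leq(1+\sqrt M)^{-2}$. The equality gives $2(s+t)=1+4P-m^2P^2$. This concave function of $P$ equals $1$ at $P=0$, and $4/(1+\sqrt M)$ at $P=(1+\sqrt M)^{-2}$. Thus $s+t\geq2\eta$, and Eq.~\eqref{eq:sym} proves the lemma.
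\end{proof}

\begin{lemma}\label{lem:above}
We have $\Sigma\leq Q$.
\end{lemma}

\begin{proof}
Let $d\kappa(c)=\pi^{-1}c^{-3/2}dc$ on $(0,\infty)$. Since $\sqrt y=\int\frac{cy}{c+y}\,d\kappa(c)$, coordinatewise minimization shows
\begin{equation}
\Sigma=\int\min_f\big\{(\cW+\cV)(\id-f)+c\,\cW(f)\big\}\,d\kappa(c).
\end{equation}
For Hermitian $h$ we have $\tr(hW)^2\leq\tr[h^2W^2]$, and so $(\cW+\cV)(h)\leq\tr[h^2R^2]$.

The operator $Y=2\int_0^\infty e^{-uR}We^{-uR}du>0$ solves $YR+RY=2W$. Work in an eigenbasis of $Y$, with eigenvalues $y_i$, and choose $f=(\id+cY^2)^{-1}$. The elementary integrals
\begin{equation}
\int\Big(\frac{cy^2}{1+cy^2}\Big)^2d\kappa(c)=\frac y2,\qquad
\int\frac{c\,d\kappa(c)}{(1+cy_i^2)(1+cy_j^2)}=\frac1{y_i+y_j}
\end{equation}
then give
\begin{equation}
\Sigma\leq\frac12\tr[YR^2]+\sum_{i,j}\frac{|W_{ij}|^2}{y_i+y_j}.
\end{equation}
Because $2W_{ij}=(y_i+y_j)R_{ij}$, each of the two terms equals $\frac12\tr[WR]=Q/2$.
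\end{proof}

\begin{theorem}\label{thm:half}
For every full-rank state $\tau_A$ with $d_A\geq2$ and $M=\tr\tau_A^{-1}$,
\begin{equation}
C_{1/2}(\tau_A)=\max\Big\{\frac32,\frac{2\sqrt M}{1+\sqrt M}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:below} and~\ref{lem:above} together with Eq.~\eqref{eq:reduce} give $C_{1/2}(\tau_A)\leq2(1-\eta)$, which is the stated value. Remark~\ref{rem:lower} gives the reverse inequality.
\end{proof}

\subsection{Petz--R\'enyi bound with Order \texorpdfstring{$\alpha\in[1-\frac1{2M},1)$}{alpha close to 1}}
Near $\alpha=1$, a single well-chosen filter gives the exact constant.

\begin{lemma}\label{lem:log}
The operator $f=\Lambda_R^0(\Delta)$ satisfies $0\leq f\leq\id$, $\tr[f\rho_B]=1-Q$, and
\begin{equation}
\tr[f\omega]+\frac12\tr(f\omega^{1/2})^2\leq\frac{Q-N}q.
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from $0\leq\Delta\leq R$, $\Lambda_R^0(R)=\id$ and $\Lambda^0_R(R^p)=R^q$. For the third, put $R_u=(R+u)^{-1}$ and $H=\int_0^\infty R_u\Delta R_u\Delta R_u\,du$. The resolvent identity and $W\leq R$ give
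\begin{equation}\label{eq:resolvent}
\log R-\log W=f+\int_0^\infty R_u\Delta(W+u)^{-1}\Delta R_u\,du\geq f+H.
\end{equation}
Lieb's theorem~\cite[Theorem~6]{Lieb} states that $Y\mapsto\tr\exp(X+\log Y)$ is concave on $Y>0$ for every Hermitian $X$. Hence
\begin{equation}
t\mapsto\tr\exp\big(\log\omega-\log R+\log(R-t\Delta)\big)=\tr\exp\big(\log\omega-tf-t^2H+O(t^3)\big)
\end{equation}
is concave near $0$. Its $t^2$ coefficient is therefore nonpositive, which means
\begin{equation}\label{eq:lieb}
\tr[\omega H]\geq\frac12\int_0^1\tr[f\omega^sf\omega^{1-s}]\,ds\geq\frac12\tr(f\omega^{1/2})^2.
\end{equation}
The last step compares the logarithmic and geometric means of the eigenvalues of $\omega$.

Finally, expand in eigenbases of $W$ and $R$, and apply $\log x\leq(x^q-1)/q$ to the ratios of their eigenvalues. This gives $\tr[\omega(\log R-\log W)]\leq(Q-N)/q$. Combining it with Eqs.~\eqref{eq:resolvent} and~\eqref{eq:lieb} proves the claim.
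\end{proof}

\begin{theorem}\label{thm:near}
Let $\tau_A$ be a full-rank state with $d_A\geq2$ and $M=\tr\tau_A^{-1}$. If $1-\frac1{2M}\leq\alpha<1$, then $C_\alpha(\tau_A)=2-\alpha$.
\end{theorem}

\begin{proof}
Note that $\alpha>1/2$, and take $f$ from Lemma~\ref{lem:log}. Lemma~\ref{lem:compare} gives $W_{1/2}\leq\omega^{1/2}$. Together with Eq.~\eqref{eq:compare} at order $1/2$, this yields
\begin{equation}
\tr(f\rho^{1/2})^2\leq M\tr(fW_{1/2})^2\leq M\tr(f\omega^{1/2})^2.
\end{equation}
Now combine Eq.~\eqref{eq:tangent} with the second form of Lemma~\ref{lem:filter} for $X=\rho^\alpha$, and multiply by $\alpha$. We obtain
\begin{align}
\alpha(1-N)&\geq\tr[f\rho_B]-\tr[f\omega]-(1-\alpha)M\tr(f\omega^{1/2})^2\\
&\geq1-Q-\frac{Q-N}q=1-N-\frac{Q-N}{1-\alpha},
\end{align}
where the second inequality uses $(1-\alpha)M\leq1/2$ and Lemma~\ref{lem:log}. Thus $Q-N\geq(1-\alpha)^2(1-N)$, and Eq.~\eqref{eq:reduce} gives $C_\alpha(\tau_A)\leq2-\alpha$. Equality follows from Remark~\ref{rem:lower}.
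\end{proof}

\section{\texorpdfstring{$\alpha$-$z$}{alpha-z}--R\'enyi bound}
We turn to Eq.~\eqref{eq:main3}, and $\tau_A$ is now an arbitrary state. We use the parameters $u=\frac\alpha{1-\alpha}$ and $v=\frac z{1-\alpha}$, which range independently over $(0,\infty)$. In these parameters $D_{\alpha,z}$ becomes
\begin{equation}
D^{u,v}(\rho\|\sigma)=-2v\log\big\|\rho^{\frac u{2v}}\sigma^{\frac1{2v}}\big\|_{\frac{2v}{1+u}}.
\end{equation}

\begin{lemma}\label{lem:shift}
For all $u,v>0$ and all states $\rho_{AB}$, $\tau_A$ and $\sigma_B$,
\begin{equation}
D^{u,v}(\rho_{AB}\|\tau_A\otimes\rho_B)\leq D^{u+1,v+1}(\rho_{AB}\|\tau_A\otimes\sigma_B).
\end{equation}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:lines} to
\begin{equation}
G(\zeta)=\rho_{AB}^{\frac{(1-\zeta)u}{2v}+\frac\zeta2}\Big(\tau_A^{\frac{1-\zeta}{2v}}\otimes\rho_B^{\frac{1-\zeta}{2v}-\frac\zeta2}\sigma_B^{\frac\zeta2}\Big)
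\end{equation}
with $r_0=\frac{2v}{1+u}$, $r_1=2$ and $t=\frac1{v+1}$, so that $r=\frac{2(v+1)}{u+2}$. At $\zeta=t$ the power of $\rho_B$ is its support projector, which is absorbed by the power of $\rho_{AB}$. Hence
\begin{equation}
G(t)=\rho_{AB}^{\frac{u+1}{2(v+1)}}(\tau_A\otimes\sigma_B)^{\frac1{2(v+1)}}.
\end{equation}
Imaginary powers are contractions. Therefore, with a contraction $S$ on $B$ that depends on $y$,
\begin{align}
\|G(iy)\|_{r_0}&\leq\exp\Big(-\frac1{2v}D^{u,v}(\rho_{AB}\|\tau_A\otimes\rho_B)\Big),\\
\|G(1+iy)\|_2^2&\leq\big\|\rho_{AB}^{1/2}\rho_B^{-1/2}S\sigma_B^{1/2}\big\|_2^2=\tr[\sigma_BS^\dagger\rho_B^0S]\leq1.
\end{align}
Applying $-2(v+1)\log$ to the conclusion of Lemma~\ref{lem:lines} gives the claim.
\end{proof}

The cost of the shift is controlled by a standard consequence of H\"older's inequality.

\begin{lemma}\label{lem:scale}
For states $\rho,\sigma$, the quantity $D^{u,v}(\rho\|\sigma)$ is nondecreasing in $u$ and in $v$. Moreover, $D^{\lambda u,\lambda v}(\rho\|\sigma)\leq\lambda D^{u,v}(\rho\|\sigma)$ for $\lambda\geq1$.
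\end{lemma}

\begin{proof}
Monotonicity in $v$ is monotonicity in $z$. Put $n(a,b)=\|\rho^a\sigma^b\|_{1/(a+b)}$. Since $\|\rho^s\|_{1/s}=\|\sigma^s\|_{1/s}=1$ for $s>0$, H\"older's inequality shows that $n$ is nonincreasing in each argument. As $D^{u,v}=-2v\log n(\frac u{2v},\frac1{2v})$, this gives monotonicity in $u$. It also gives $n(\frac u{2v},\frac1{2\lambda v})\geq n(\frac u{2v},\frac1{2v})$, which is the last claim.
\end{proof}

\begin{theorem}\label{thm:az}
Let $\alpha\in(0,1)$, $z>0$ and $k\geq1$. Then Eq.~\eqref{eq:main3} holds for all finite-dimensional states $\rho=\rho_{AB_1\cdots B_k}$ and $\tau_A$.
\end{theorem}

\begin{proof}
Fix states $\sigma_{B_i}$, and put $\sigma=\tau_A\otimes\bigotimes_i\sigma_{B_i}$ and $\lambda=1+k/\min\{u,v\}$. Apply Lemma~\ref{lem:shift} to $B_1,\dots,B_k$ in turn, each time with all other systems in the role of $A$. Since $u+k\leq\lambda u$ and $v+k\leq\lambda v$, Lemma~\ref{lem:scale} then gives
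\begin{equation}
D^{u,v}\Big(\rho\,\Big\|\,\tau_A\otimes\bigotimes_i\rho_{B_i}\Big)\leq D^{u+k,v+k}(\rho\|\sigma)\leq D^{\lambda u,\lambda v}(\rho\|\sigma)\leq\lambda D^{u,v}(\rho\|\sigma).
\end{equation}
Here $\lambda=1+k(1-\alpha)/\min\{\alpha,z\}$, and it remains to minimize over the $\sigma_{B_i}$.
\end{proof}

\begin{remark}[Tightness of the $\alpha$-$z$--R\'enyi bound]\label{rem:az}
The factor in Theorem~\ref{thm:az} is optimal for all $\alpha$, $z$ and $k$. If $z\leq\alpha$, it is optimal for each fixed $\tau_A$ with $d_A\geq2$, even when all $B_i$ are qubits. If $k\geq2$, it is also optimal for trivial $A$. In particular, the best factor between the non-minimized and the doubly minimized Petz or sandwiched R\'enyi mutual information is $(2-\alpha)/\alpha$.
\end{remark}

\begin{proof}
In both examples below, we bound the minimum from above by choosing $\sigma_{B_i}=|0\rangle\langle0|$.

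First, let $U$ cyclically shift an eigenbasis of $\tau_A$, so that $\tr[U\tau_A]=0$. Let $\rho=S\tau_AS^\dagger$ for the isometry
\begin{equation}
S=\sqrt{1-\varepsilon}\;\id_A\otimes|0\cdots0\rangle+\sqrt\varepsilon\;U\otimes|1\cdots1\rangle.
\end{equation}
Each $\rho_{B_i}$ equals $\operatorname{diag}(1-\varepsilon,\varepsilon)$. At our choice of the $\sigma_{B_i}$, the quantity $\exp((\alpha-1)D_{\alpha,z})$ equals $(1-\varepsilon)^z$. At the marginals, with $s=(1-\alpha)/z$, it equals
\begin{equation}
\sum_i\tau_i^\alpha\Big((1-\varepsilon)^{1+ks}\tau_i^s+\varepsilon^{1+ks}\tau_{i+1}^s\Big)^z=(1-\varepsilon)^{z+k(1-\alpha)}+o(\varepsilon).
\end{equation}
Letting $\varepsilon\to0$ shows that the factor is at least $1+k(1-\alpha)/z$.

Second, we use a classical example modeled on~\cite[Remark~3.4]{SJLR}. Let $A$ be uniform on $\{1,\dots,n\}$, and let $\tau_A$ be its distribution. Independently of $A$, set all $B_i$ to $0$ with probability $1-\varepsilon$, and otherwise set them all equal to $A$. The two quantities are now $(1-\varepsilon)^\alpha$ and
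\begin{equation}
(1-\varepsilon)^{\alpha+k(1-\alpha)}+\varepsilon^{\alpha+k(1-\alpha)}\,n^{-k(1-\alpha)}.
\end{equation}
Letting $n\to\infty$ shows that the factor is at least $1+k(1-\alpha)/\alpha$.

For $k\geq2$, both examples also work without $A$. In the first, take $U=1$; the marginals remain diagonal. In the second, the power of $n$ becomes $n^{-(k-1)(1-\alpha)}$.
\end{proof}

\appendix
\section{The three-lines theorem for small exponents}\label{app}
We prove Lemma~\ref{lem:lines} by the antisymmetric tensor method of Hiai, K\"onig and Tomamichel~\cite{HKT}. Let $s_1(\zeta)\geq s_2(\zeta)\geq\cdots$ be the singular values of $G(\zeta)$. For each $j$, the function $\sum_{i\leq j}\log s_i=\log\|\wedge^jG\|_\infty$ is subharmonic and bounded above on the strip. Its value at $t$ is therefore at most its integral against the harmonic measure $(1-t)\mu_0+t\mu_1$, where $\mu_l$ is a probability measure on the line $\operatorname{Re}\zeta=l$.

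Put $a_i=\exp\int\log s_i\,d\mu_0$ and $b_i=\exp\int\log s_i\,d\mu_1$. We have shown that $(s_i(t))_i$ is weakly log-majorized by $(a_i^{1-t}b_i^t)_i$. Together with H\"older's inequality, this gives $\|G(t)\|_r\leq\|a\|_{r_0}^{1-t}\|b\|_{r_1}^t$. By Jensen's inequality, $\|a\|_{r_0}^{r_0}\leq\int\|G\|_{r_0}^{r_0}\,d\mu_0$ and $\|b\|_{r_1}^{r_1}\leq\int\|G\|_{r_1}^{r_1}\,d\mu_1$, which proves the lemma.

\end{document}
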